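# A Best-Case Lower Bound for the Shrinking Projection Tseng-Type Algorithm with Small Inertia on Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammad, ur Rehman, and De la Sen added a shrinking projection (SP) step to the relaxed inertial Tseng-type (RITT) algorithm in order to accelerate it. We ask on which linear problems it can do so. For strongly monotone affine inclusions in a real Hilbert space, with a constant admissible stepsize, equal starting points, and small inertia, we bound the error of every run from below in terms of its Krylov sequence. Under these assumptions on a quadratic minimization problem, the error after $n$ steps is at least $\exp(-K\sqrt n)$ unless the spectral measure of the initial error is concentrated on a set of logarithmic capacity zero. Without the SP step, convergence is geometric. For a class of deconvolution problems, this loss occurs for all data and all starting points other than the solution. As an estimate uniform in the starting point, our bound has the optimal order, and it can fail as soon as the inertia exceeds critical damping.

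## 1. Introduction

Let $H$ be a real Hilbert space. We consider the variational inclusion problem

$$0\in (F+G)x^*, \tag{1}$$

where $F$ is monotone and Lipschitz continuous and $G$ is maximal monotone. Tseng [1] solved (1) by a forward-backward step followed by a second forward step. Abubakar et al. [2] combined this scheme with relaxation and with the inertial term of Alvarez and Attouch [3]. Their RITT method computes

$$\begin{cases} w_n=x_n+\Lambda(x_n-x_{n-1}),\\ \psi_n=(I+\ell G)^{-1}(I-\ell F)w_n,\\ \phi_n=(1-\beta)w_n+\beta\psi_n+\beta\ell(Fw_n-F\psi_n),\end{cases} \tag{2}$$

and sets $x_{n+1}=\phi_n$.

Strong convergence can be enforced by projecting the starting point onto outer approximations of the solution set. This idea goes back to Haugazeau; see [4, 5]. The SP method of Takahashi et al. [6] retains all the half-spaces generated along the way. Hammad et al. [7] attached it to (2), proved a strong convergence theorem, and reported fewer iterations than RITT in an experiment.

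The closest quantitative work known to us is that of Pang [8]. He proved an $O(n^{-1/2})$ error bound for Haugazeau-type methods under a linear metric inequality, and he constructed particular problems on which they converge sublinearly. Such worst-case examples leave open whether the SP step helps on the problem one actually has. The classical bounds that apply to each individual linear problem come from polynomial approximation, and they relate the best geometric rate of a Krylov method to the capacity of the spectrum [9]. On strongly monotone problems they cannot exclude geometric convergence, because they also apply to RITT.

We therefore ask: *on which linear problems can the SP version keep up with RITT, even from the most favorable starting point?*

We treat bounded affine strongly monotone problems with a constant admissible stepsize, $x_0=x_1$, and small $\Lambda\ge0$. Let $\varepsilon_n$ be the smallest relative error in the first $n$ steps. Let $D_n$ be the distance of the $n$th Krylov vector of the initial error from the span of its predecessors. We prove that every run satisfies

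$$\log\frac1{\varepsilon_n}\le K\Big(n+\log^+\frac1{D_n}\Big)^{1/2},\qquad n\ge1, \tag{3}$$

with $K$ independent of the starting point. Thus geometric convergence requires $D_n\le\exp(-\gamma n^2)$ for some $\gamma>0$ and all large $n$. In the self-adjoint case, this is impossible as soon as the initial error has an absolutely continuous spectral component.

The proof compares two estimates for a product of Lagrange multipliers. Reducing the error from $\varepsilon$ to a fixed fraction of $\varepsilon$ contributes a factor of order at least $1/\varepsilon$ to the normalized product. But the product also determines the leading coefficient of a polynomial that must remain bounded in the Krylov norm.

Section 3 proves (3). Section 4 gives an explicit range of inertia for quadratic minimization, together with two sharpness results. Section 5 treats split feasibility problems, and Section 6 gives examples and states what remains open.

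## 2. Preparatory Lemmas and Definitions

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. The following facts are standard [10].

**Lemma 1.** *Let $u\in H$ and $x=P_Cu$.*

*(i) For all $z\in C$, $\|u-x\|^2+\|x-z\|^2\le\|u-z\|^2$.*

*(ii) If $C=\{z:\langle g_i,z\rangle\le b_i,\ 1\le i\le n\}$, then $u-x=\sum_i\mu_ig_i$, where $\mu_i\ge0$ and $\mu_i(\langle g_i,x\rangle-b_i)=0$. If the projection of $u$ onto the intersection of the first $n-1$ half-spaces violates the last inequality, then $\langle g_n,x\rangle=b_n$.*

**Definition 1.** For a bounded linear operator $T$ and a unit vector $u$, put

$$D_n(T,u)=\min\{\|p(T)u\|: p\text{ is a real monic polynomial of degree }n\}.$$

We call $u$ *thick* for $T$ if there is $\kappa>0$ such that $D_n(T,u)\ge\kappa^n$ for all $n$.

The next lemma is a qualitative form of a theorem of Ullman; see [11, Section 2]. We include its short proof.

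**Lemma 2.** *Let $T$ be self-adjoint. If the spectral measure $\nu$ of $u$ is not concentrated on a Borel set of logarithmic capacity zero, then $u$ is thick for $T$. This holds in particular if $\nu$ has a nonzero absolutely continuous part.*

*Proof.* The support of $\nu$ is infinite, so every $D_n=D_n(T,u)$ is positive. If $u$ is not thick, there are $n_k\ge k$ with $D_{n_k}^{1/n_k}\to0$. Let $p_k$ attain $D_{n_k}$, and set

$$L_k=\{z\in\mathbb C:|p_k(z)|\le2^kD_{n_k}\}.$$

Chebyshev's inequality gives $\nu(L_k)\ge1-4^{-k}$. The capacity of $L_k$ is $(2^kD_{n_k})^{1/n_k}$ [12, Theorem 5.2.5], which tends to zero. By the Borel–Cantelli lemma, $\nu$ is concentrated on $\bigcup_j\bigcap_{k\ge j}L_k$. This countable union of compact sets of capacity zero has capacity zero, a contradiction. Finally, real Borel sets of capacity zero have Lebesgue measure zero. □

Throughout, $\rho,\beta\in(0,1)$ and

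$$\Delta=2-\beta-2\rho(1-\beta)-\beta\rho^2=(1-\rho)\big(2-\beta(1-\rho)\big)>0.$$

**Assumption (A).** We have $Fx=Ax-f$ and $Gx=Bx$, where $f\in H$ and $A,B$ are bounded monotone linear operators. For some $m>0$, $\langle(A+B)x,x\rangle\ge m\|x\|^2$ for all $x$. The stepsize $\ell>0$ satisfies $\ell\|A\|\le\rho$.

Under (A), problem (1) has a unique solution $x^*$. For $w\in H$, define

$$\psi=(I+\ell B)^{-1}(I-\ell A)w,\qquad r=w-\psi,\qquad Mw=(I-\ell A)r,$$

$$b(w)=\langle Mw,w\rangle-\tfrac12\big(\beta\|Mw\|^2+\Delta\|r\|^2\big). \tag{4}$$

Thus $M$ is a bounded linear operator and $b$ is a quadratic form.

**Lemma 3.** *Under (A), put $c=\min\{\ell m(1-\rho)^2,\ \Delta\ell^2m^2/2\}/(1+\ell\|B\|)^2$. Then*

$$b(w)\ge c\|w\|^2,\qquad \langle Mw,w\rangle-b(w)\ge c\|w\|^2. \tag{5}$$

*Proof.* The identities $(I+\ell B)\psi=(I-\ell A)w$ and $(I+\ell B)r=\ell(A+B)w$ give

$$\|\psi\|\ge\frac{(1-\rho)\|w\|}{1+\ell\|B\|},\qquad \|r\|\ge\frac{\ell m\|w\|}{1+\ell\|B\|}.$$

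This proves the second inequality in (5). As in [2, 7], the bound $\|\ell Ar\|\le\rho\|r\|$ yields

$$2\langle Mw,r\rangle-\beta\|Mw\|^2=(2-\beta)\|r\|^2-2(1-\beta)\langle\ell Ar,r\rangle-\beta\|\ell Ar\|^2\ge\Delta\|r\|^2.$$

Since $Mw=\ell(A+B)\psi$, we obtain $b(w)\ge\langle Mw,\psi\rangle\ge\ell m\|\psi\|^2\ge c\|w\|^2$. □

## 3. A Lower Bound for the Shrinking Projection Relaxed Inertial Tseng-Type Algorithm

We study the following algorithm from [7].

> **Algorithm 1.** Choose $\Lambda\ge0$ and $x_0=x_1\ne x^*$, and put $C_1=H$. For $n\ge1$:
>
> **St. (i).** Compute $w_n,\psi_n,\phi_n$ by (2). Stop if $w_n=\psi_n$.
>
> **St. (ii).** Put $C_{n+1}=\{z\in C_n:\|\phi_n-z\|^2\le\|w_n-z\|^2-\beta\Delta\|w_n-\psi_n\|^2\}$.
>
> **St. (iii).** Put $x_{n+1}=P_{C_{n+1}}x_1$.

Note the following.

(i) The adaptive rule of [7] never changes an initial stepsize with $\ell\|A\|\le\rho$, so we have omitted it. Equal starting points are also used in the experiments of [7]. Here $\Lambda$ denotes only the inertial parameter, and no cocoercivity is required.

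(ii) After a translation and a dilation, we may assume that $x^*=0$ and that $x_1$ is the unit vector
$$u=(x_1-x^*)/\|x_1-x^*\|.$$
We do so in all proofs. We measure progress by
$$\varepsilon_n=\min_{1\le k\le n+1}\|x_k-x^*\|/\|x_1-x^*\|.$$

(iii) In these coordinates $\phi_n=w_n-\beta Mw_n$, and the algorithm stops only if $w_n=0$. Expanding the squares in St. (ii) gives

$$\begin{gathered}x_0=x_1=u,\qquad w_n=(1+\Lambda)x_n-\Lambda x_{n-1},\qquad g_n=Mw_n,\\ C_{n+1}=\{z:\langle g_i,z\rangle\le b_i,\ 1\le i\le n\},\qquad x_{n+1}=P_{C_{n+1}}u,\end{gathered} \tag{6}$$

with $b_n=b(w_n)$.

We first study (6) for an arbitrary bounded linear $M$ and arbitrary numbers $b_n$.

**Definition 2.** A sequence satisfying (6) is *$a$-regular*, where $0<a\le1$, if for all $n\ge1$ we have $x_n\neq0$ and

$$\|g_n\|\le a^{-1}\|x_n\|,\qquad b_n\ge a\|x_n\|^2,\qquad v_n:=\langle g_n,x_n\rangle-b_n\ge a\|x_n\|^2. \tag{7}$$

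In words, each new hyperplane separates $x_n$ from the solution with a margin on both sides.

**Theorem 1.** *Let $\Lambda\ge0$, let $\{x_n\}$ be $a$-regular, and put $h=\log(4/a^2)$. Then, for all $n\ge1$,*

$$\log\frac1{\varepsilon_n}\le3h+\Big(3h^2n+2h\log^+\frac1{D_n(M,u)}\Big)^{1/2}, \tag{8}$$

*where the right side is $+\infty$ if $D_n(M,u)=0$.*

*Proof.* The argument has five parts.

**Part 1. An energy comparable to the best error.** Put $E_n=1-\|u-x_n\|^2=2\langle u,x_n\rangle-\|x_n\|^2$. Both $0$ and $x_{n+1}$ belong to $C_n$, so Lemma 1(i) gives

$$\|x_n\|^2\le E_n\le\min\{1,2\|x_n\|\},\qquad \|x_{n+1}-x_n\|^2\le E_n-E_{n+1}. \tag{9}$$

Let $s=a^2\min_{i\le n}\|x_i\|\le1$. By (7), $\langle g_i,su\rangle\le b_i$ for $i\le n$. Hence $su\in C_{n+1}$, and

$$E_{n+1}\ge1-(1-s)^2\ge a^2\min_{i\le n}\|x_i\|. \tag{10}$$

**Part 2. The multiplier of the newest half-space.** By Lemma 1(ii),

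$$x_{n+1}=u-\sum_{i=1}^n\mu_{n,i}\,g_i \tag{11}$$

with nonnegative multipliers satisfying complementary slackness. Write $\mu_n=\mu_{n,n}$. Since $x_n$ satisfies the first $n-1$ constraints,

$$\begin{aligned}E_n-E_{n+1}+\|x_n-x_{n+1}\|^2&=2\langle u-x_{n+1},x_n-x_{n+1}\rangle\\&=2\sum_{i\le n}\mu_{n,i}\big(\langle g_i,x_n\rangle-b_i\big)\le2\mu_nv_n.\end{aligned} \tag{12}$$

By (9) and (12), $\|x_n-x_{n+1}\|^2\le\mu_nv_n$. Also $v_n\le\|g_n\|\,\|x_n-x_{n+1}\|$. Therefore $\mu_n\ge v_n/\|g_n\|^2\ge a^3$.

Set $\Gamma_n=8a^{-3}\mu_n$. Using $v_n\le a^{-1}\|x_n\|^2$ in (12), we get

$$\Gamma_n\ge8,\qquad E_n-E_{n+1}\le\tfrac14\Gamma_n\|x_n\|^2. \tag{13}$$

**Part 3. An upper bound for the product of the multipliers.** Define polynomials by $p_0=p_1=1$ and

$$q_n=(1+\Lambda)p_n-\Lambda p_{n-1},\qquad p_{n+1}(t)=1-t\sum_{i\le n}\mu_{n,i}\,q_i(t).$$

By (11), $x_n=p_n(M)u$ and $w_n=q_n(M)u$. Since all $\mu_k$ are positive, induction shows that $p_{n+1}$ has degree $n$ and leading coefficient

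$$(-1)^n(1+\Lambda)^{n-1}\mu_1\cdots\mu_n.$$

Hence $\mu_1\cdots\mu_n\,D_n(M,u)\le\|x_{n+1}\|\le1$. As $8a^{-3}=\exp(3h/2)$, this gives

$$\sum_{k=1}^n\log\Gamma_k\le\tfrac32hn+\log\frac1{D_n(M,u)}. \tag{14}$$

**Part 4. The cost of a decrease in energy.** Fix $i<i'$, and for $k\ge i$ put

$$S_k=\|x_i\|+\sum_{l=i}^{k-1}(E_l-E_{l+1})^{1/2}.$$

By (9), $\|x_k\|\le S_k$. By (13), $S_{k+1}\le(1+\tfrac12\sqrt{\Gamma_k})S_k\le\sqrt{\Gamma_k}\,S_k$. Consequently,

$$E_i-E_{i'}\le S_{i'}^2\le\|x_i\|^2\prod_{k=i}^{i'-1}\Gamma_k. \tag{15}$$

**Part 5. Summation over scales.** Let $\tau=a^2/4=\exp(-h)$ and $J=\lfloor h^{-1}\log(1/\varepsilon_n)\rfloor$. If $J\le2$, then (8) is clear, so assume $J\ge3$.

For $1\le j\le J$, let $n_j$ be the first index with $\|x_{n_j}\|\le\tau^j$. Then $2\le n_j\le n+1$. For $j<J$, (10) and (9) give

$$E_{n_j}\ge a^2\tau^j=4\tau^{j+1},\qquad E_{n_{j+1}}\le2\tau^{j+1}.$$

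Thus $n_j<n_{j+1}$, and (15) yields

$$\prod_{k=n_j}^{n_{j+1}-1}\Gamma_k\ge\frac{2\tau^{j+1}}{\tau^{2j}}\ge\tau^{1-j}.$$

These blocks of indices are disjoint, and every $\Gamma_k$ exceeds $1$. Therefore

$$\sum_{k=1}^n\log\Gamma_k\ge h\sum_{j=1}^{J-1}(j-1)\ge\frac h2(J-2)^2.$$

Combining this with (14) and $\log(1/\varepsilon_n)<3h+h(J-2)$ proves (8). □

**Theorem 2.** *Assume (A), and let*

$$0\le\Lambda\le\Lambda_0:=\min\Big\{\frac{c^2}{5\|M\|^2},\ \frac{\beta c}2\Big\}.$$

*Then RITT converges R-linearly. Algorithm 1 converges strongly, never stops, and satisfies (3) with $D_n=D_n(M,u)$ and $K$ independent of $x_1$. In particular:*

*(i) If $u$ is thick for $M$, there is $K_u$ such that $\varepsilon_n\ge\exp(-K_u\sqrt n)$ for all $n\ge1$.*

*(ii) If Algorithm 1 converges R-linearly, then $D_n(M,u)\le\exp(-\gamma n^2)$ for some $\gamma>0$ and all large $n$.*

*Proof.* Put $s=c/\|M\|$. By (5), $s\le1/2$. We claim that

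$$w_n\ne0,\qquad\|w_n-x_n\|\le\tfrac s2\|w_n\|. \tag{16}$$

This is clear for $n=1$. If it holds for $n$, then (5) gives

$$\tfrac34\|w_n\|\le\|x_n\|\le\tfrac54\|w_n\|,\qquad b_n\ge c\|w_n\|^2,\qquad v_n\ge\tfrac c2\|w_n\|^2. \tag{17}$$

By Lemma 1(ii), $\langle g_n,x_{n+1}\rangle=b_n$. Hence $\|x_{n+1}\|\ge s\|w_n\|\ge\frac{4s}5\|x_n\|>0$, and

$$\|w_{n+1}-x_{n+1}\|\le\Lambda\Big(1+\frac5{4s}\Big)\|x_{n+1}\|\le\frac{2\Lambda}s\|x_{n+1}\|\le\frac{2s}5\|x_{n+1}\|.$$

It follows that $\|w_{n+1}\|\ge\frac45\|x_{n+1}\|$, and (16) holds for $n+1$.

By (17), the sequence is $a$-regular with $a=\min\{1,\ 3/(4\|M\|),\ c/4\}$. Theorem 1 gives (3), from which (i) and (ii) follow. Moreover, $E_n-E_{n+1}\ge v_n^2/\|g_n\|^2\ge a^4\|x_n\|^2$, so $x_n\to0$.

For RITT, (4) and (5) give $\|\phi_n\|^2\le\|w_n\|^2-2\beta b(w_n)\le(1-2\beta c)\|w_n\|^2$. Its iterates therefore satisfy

$$\|x_{n+1}\|\le(1-\beta c)(1+2\Lambda)\max\{\|x_n\|,\|x_{n-1}\|\},$$

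and the factor is at most $1-\beta^2c^2<1$. □

**Remark 1.** Theorem 1 also applies to the original SP method [6] on $H$ for a linear map $T$ with $\|T\|<1$ and Mann parameters $0\le\alpha_n\le\alpha<1$. That method is (6) with $\Lambda=0$, $M=I-T$, and

$$v_n=\tfrac12(1-\alpha_n)\|Mx_n\|^2,\qquad b_n\ge\tfrac12\big(\|x_n\|^2-\|Tx_n\|^2\big).$$

Lemma 1(ii) shows inductively that $x_n\neq0$, so the sequence is regular.

**Remark 2.** Some spectral hypothesis is needed. If $D_n(M,u)=0$ for some $n$, all iterates lie in a finite-dimensional space. Regularity gives $\|x_k-x_i\|\ge a^2\|x_i\|$ for $k>i$, so each shell $2^{-j-1}<\|x\|\le2^{-j}$ contains a bounded number of iterates. Thus $\varepsilon_n$ decays geometrically. So does $\|x_{n+1}\|$, since $\|x_{n+1}\|^2\le E_{n+1}\le2\varepsilon_n$.

## 4. Application to a Minimization Problem

Consider

$$\min_{x\in H}\ \tfrac12\langle Ax,x\rangle-\langle f,x\rangle, \tag{18}$$

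where $A$ is bounded and self-adjoint with $A\ge mI$, and let $\ell\|A\|\le\rho$. This is (A) with $B=0$. Now $M=\ell A(I-\ell A)$ is positive definite, and

$$b(w)=\langle\theta(A)Mw,w\rangle,\qquad\theta(t)=1-\frac{\ell t\,\big(\beta(1-\ell t)^2+\Delta\big)}{2(1-\ell t)}.$$

Let $\theta_-$ and $\theta_+$ be the minimum and maximum of $\theta$ on the spectrum $\operatorname{sp}(A)$. By Lemma 3, $0<\theta_-\le\theta_+<1$. Since $M$ is a quadratic polynomial in $A$,

$$D_n(M,u)\ge\ell^{2n}D_{2n}(A,u). \tag{19}$$

Hence every vector that is thick for $A$ is thick for $M$.

**Theorem 3.** *For problem (18), suppose that $0\le\Lambda<1$ and*

$$\frac{4\Lambda}{(1+\Lambda)^2}\le\theta_-,\qquad \theta_+(1+\Lambda)+\frac{\Lambda}{2\theta_-(1+\Lambda)^2}<1. \tag{20}$$

*Then all conclusions of Theorem 2 hold. In particular, $\varepsilon_n\ge\exp(-K_u\sqrt n)$ for all $n\ge1$, unless the spectral measure of $u$ for $A$ is concentrated on a set of capacity zero.*

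*Proof.* The case $\Lambda=0$ follows from Theorem 2, Lemma 2, and (19). Let $\Lambda>0$ and $\Theta=\theta_-(1+\Lambda)^2/\Lambda\ge4$. We use the inner product $[x,y]=\langle Mx,y\rangle$ and its equivalent norm $|\cdot|$, so that $\theta_-|w_n|^2\le b_n\le\theta_+|w_n|^2$. We claim that

$$w_n\ne0,\qquad\Lambda|x_{n-1}|\le|w_n|,\qquad\Lambda[x_{n-1},w_n]\ge-\frac{|w_n|^2}{2\Theta}. \tag{21}$$

This holds for $n=1$, because $w_1=x_0$.

**Part 1. Condition (21) implies regularity.** From $(1+\Lambda)x_n=w_n+\Lambda x_{n-1}$, we get $|x_n|\le2|w_n|$ and

$$[w_n,x_n]\ge\frac{1-1/(2\Theta)}{1+\Lambda}\,|w_n|^2=(\theta_++\gamma)|w_n|^2,$$

where $\gamma>0$ by (20). Thus $|x_n|\ge\theta_+|w_n|$ and $v_n\ge\gamma|w_n|^2$. This gives (7) with $a$ independent of $n$ and $u$.

**Part 2. Condition (21) passes from $n$ to $n+1$.** Divide all vectors by $|w_n|$, so that $|w_n|=1$. By Part 1 and Lemma 1(ii), $[w_n,x_{n+1}]\ge\theta_-$.

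The vector $y=(1+\Lambda)x_n$ satisfies $|y-w_n|\le1$. Hence $|y|\le2$ and $|y|^2\le2[y,w_n]$. Put

$$W=\frac{1+\Lambda}\Lambda\,w_{n+1}=\frac{(1+\Lambda)^2}\Lambda\,x_{n+1}-y.$$

Then $[W,w_n]\ge\Theta-2\ge\Theta/2\ge2$. Therefore $W\ne0$ and $|W|\ge|y|$, which are the first two assertions of (21) for $n+1$.

The vector $Z=W/|W|^2$ satisfies $[Z,w_n]\ge\frac\Theta2|Z|^2$, that is, $|Z-w_n/\Theta|\le1/\Theta$. Consequently,

$$\frac{\Lambda[x_n,w_{n+1}]}{|w_{n+1}|^2}=[y,Z]\ge\frac{[y,w_n]-|y|}\Theta\ge\frac{|y|^2/2-|y|}\Theta\ge-\frac1{2\Theta}.$$

This proves (21). The assertions about Algorithm 1 now follow as in Theorem 2, together with Lemma 2 and (19).

**Part 3. RITT.** Its recursion is $x_{n+1}=(I-\beta M)w_n$, and the spectrum of $I-\beta M$ is a compact subset of $(0,1)$. For $s$ in this set, the polynomial $z^2-s(1+\Lambda)z+s\Lambda$ is positive at $z=\pm1$ and has constant term in $[0,1)$. Its roots therefore lie in the open unit disc. Compactness and the spectral theorem give R-linear convergence. □

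Equality in the first condition of (20) is critical damping for the scalar momentum recursion, a notion familiar from [13]. The next theorem shows that this condition and the square root in (3) are both sharp.

**Theorem 4.** *For problem (18), suppose that $A$ has a thick unit vector.*

*(i) Let $0\le\Lambda<1$ satisfy (20). There are $K',\gamma>0$ such that, for every $n\ge1$ and $S\in[n,n^2]$, some thick unit vector $u$ satisfies*

$$\log^+\frac1{D_n(M,u)}\le K'S,\qquad\varepsilon_n\le K'\exp(-\gamma\sqrt S).$$

*(ii) Suppose that $\operatorname{sp}(A)$ is an interval, $0<\Lambda<1$, and $\theta_-<4\Lambda/(1+\Lambda)^2\le\theta_+$. Then no constant $K$ makes (3) true for all $n$ and all thick $u$.*

*Proof.* We construct runs that follow a scalar recursion for a prescribed number of steps.

**Part 1. Starting points.** Let $u_0$ be thick for $A$, so that $D_n(M,u_0)\ge\kappa^n$ for some $\kappa>0$. Given $t\in\operatorname{sp}(A)$ and $0<\sigma<1$, let $\Pi\ne0$ be the spectral projection of $A$ for $[t-\sigma,t+\sigma]$. Choose a unit vector $e$ in its range, taking $e=\Pi u_0/\|\Pi u_0\|$ if $\Pi u_0\ne0$. Put

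$$u=u(t,\sigma)=\frac{e+\sigma u_0}{\|e+\sigma u_0\|}.$$

The denominator lies in $[1,2]$. The spectral measure of $u$ dominates $\sigma^2/4$ times that of $u_0$. Hence $u$ is thick, and

$$D_n(M,u)\ge\tfrac12\sigma\kappa^n,\qquad\|(A-tI)u\|\le(1+\|A\|)\sigma. \tag{22}$$

**Part 2. Comparison with a scalar recursion.** For $\theta=\theta(t)$, define

$$\xi_0=\xi_1=1,\qquad\omega_k=(1+\Lambda)\xi_k-\Lambda\xi_{k-1},\qquad\xi_{k+1}=\theta\omega_k. \tag{23}$$

We show that there is $K_1>1$, independent of $t$, $N$, and $\eta$, such that

$$\omega_1,\dots,\omega_N\ge\eta>0,\quad\sigma=(\eta/K_1)^{N+1}\quad\Longrightarrow\quad\|x_{N+1}\|\le2\omega_N. \tag{24}$$

Under the hypothesis of (24), induction gives $\omega_k\le\xi_k\le1$ and $\xi_k-\xi_{k+1}\ge(1-\theta_+)\eta$ for $1\le k\le N$.

The half-space generated at $w\ne0$ is $\{z:\langle\mathbf n(w),z\rangle\le d(w)\}$, where

$$\mathbf n(w)=Mw/\|Mw\|,\qquad d(w)=b(w)/\|Mw\|.$$

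These maps are positively homogeneous of degrees $0$ and $1$. They are Lipschitz on the ball $\|w-u\|\le1/2$, uniformly in $u$. Both $M$ and $\theta(A)M$ are polynomials in $A$, so (22) gives $\mathbf n(u)=u+O(\sigma)$ and $d(u)=\theta+O(\sigma)$, uniformly in $t$.

Put $\delta_k=(\eta/K_1)^{N+2-k}\ge\sigma$. Suppose that $1\le k\le N$ and $\|x_i-\xi_iu\|\le\delta_k$ for $0\le i\le k$; this is true for $k=1$. If $K_1$ is large, then $\|w_i/\omega_i-u\|\le3\delta_k/\eta\le1/2$ for $1\le i\le k$. Thus, for a constant $K_2$ independent of $K_1$,

$$\|\mathbf n(w_i)-u\|\le\delta,\qquad|d(w_i)-\xi_{i+1}|\le\delta,\qquad\text{where }\delta=K_2\delta_k/\eta.$$

The projection of $u$ onto the $k$th half-space alone is

$$y=u-\big(\langle\mathbf n(w_k),u\rangle-d(w_k)\big)_+\mathbf n(w_k),$$

and it satisfies $\|y-\xi_{k+1}u\|\le3\delta$. Take $K_1\ge3K_2$ so large that $4K_2/K_1^2\le1-\theta_+$. Then $3\delta\le\delta_{k+1}$ and $4\delta\le(1-\theta_+)\eta$. For $1\le i<k$, it follows that

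$$\langle\mathbf n(w_i),y\rangle\le\xi_{k+1}+3\delta\le\xi_k-\delta\le d(w_i).$$

So $y\in C_{k+1}$ and $x_{k+1}=y$, which completes the induction. Finally, $\|x_{N+1}\|\le\theta\omega_N+\eta/K_1\le2\omega_N$.

**Part 3. Proof of (i).** Fix $t\in\operatorname{sp}(A)$. We have $\omega_k\ge\frac{1+\Lambda}2\xi_k>0$ for all $k\ge1$. Indeed, this is true for $k=1$. If it holds for $k$, then (20) gives $\xi_{k+1}\ge\frac{2\Lambda}{1+\Lambda}\xi_k$, which implies it for $k+1$.

It follows that $(\theta/2)^k\le\omega_k\le\theta^{k-1}$. Take $N=\lfloor\sqrt S\rfloor\le n$ and $\eta=(\theta/2)^N$ in (24). Then $\log(1/\sigma)=O(S)$ and $\varepsilon_n\le2\theta^{N-1}$. Now (22) proves (i).

**Part 4. Proof of (ii).** Put $\theta_c=4\Lambda/(1+\Lambda)^2$. Every $\theta\in[\theta_-,\theta_c]$ equals $\theta(t)$ for some $t\in\operatorname{sp}(A)$, and each $\omega_k$ is a polynomial in $\theta$.

At $\theta=\theta_c$, recursion (23) has the double characteristic root $z=2\Lambda/(1+\Lambda)<1$. Hence $\xi_k=z^k\big(1+k(1/z-1)\big)>0$, and all $\omega_k$ are positive. At $\theta=\theta_-$, the roots are nonreal, so some $\omega_k$ is nonpositive.

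Let $N$ be the least index for which $\omega_N$ fails to be positive throughout $[\theta_-,\theta_c]$. Then $\omega_1,\dots,\omega_{N-1}$ have a positive lower bound on this interval. By the intermediate value theorem, for every small $\eta>0$ we can choose $t$ such that $\omega_N=\eta$ and $\omega_1,\dots,\omega_{N-1}\ge\eta$. By (24) and (22),

$$\varepsilon_N\le2\eta,\qquad\log^+\frac1{D_N(M,u)}\le(N+1)\log\frac1\eta+O(1).$$

Since $N$ is fixed, this contradicts (3) as $\eta\to0$. □

## 5. Application to a Split Feasibility Problem

The split feasibility problem asks for $x\in\mathcal C$ with $Tx\in\mathcal Q$. We take $\mathcal C=H=l^2(\mathbb Z^d)$ and $\mathcal Q=\{y\}$. We let $T$ be convolution with a real, finitely supported filter $k$ such that $|\hat k|$ is nonconstant and has no zeros. The formulation of [7, Section 5] becomes

$$Fx=T^*(Tx-y),\qquad G=0. \tag{25}$$

This is (18) with $A=T^*T$ and $x^*=T^{-1}y$.

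In Theorems 2 and 3 of [7], the set $C_{n+1}$ is printed as a single half-space, without intersection with $C_n$. This may be a misprint. We treat that version as well.

**Theorem 5.** *For problem (25), let $\ell\|T\|^2\le\rho$, and let $y\in H$ and $x_0=x_1\ne x^*$ be arbitrary.*

*(i) If $0\le\Lambda<1$ satisfies (20), then RITT converges R-linearly, whereas Algorithm 1 satisfies $\varepsilon_n\ge\exp(-K_u\sqrt n)$ for all $n\ge1$.*

*(ii) If "$z\in C_n$" is replaced by "$z\in H$" in St. (ii), then, for every $\Lambda\ge0$, the algorithm never stops and does not converge weakly to $x^*$.*

*Proof.* Under the Fourier transform, $A$ is multiplication by the nonconstant trigonometric polynomial $|\hat k|^2$. Its gradient is nonzero almost everywhere, so preimages of null sets are null. Thus every spectral measure of $A$ is absolutely continuous. By Lemma 2 and (19), $D_n(M,u)\ge\kappa^n$ for some $\kappa>0$. Theorem 3 gives (i).

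In (ii), we have $x_{n+1}=u-\mu_nMw_n$ with $\mu_n\ge0$. Hence $x_n=p_n(M)u$ and $w_n=q_n(M)u$, where

$$p_{n+1}(t)=1-\mu_nt\,q_n(t),\qquad q_n=(1+\Lambda)p_n-\Lambda p_{n-1},\qquad p_n(0)=q_n(0)=1.$$

By thickness, $p\mapsto\|p(M)u\|$ is a norm on polynomials. Thus $w_n\ne0$, and the algorithm never stops.

Suppose that $x_n\rightharpoonup0$. Each half-space contains $0$, so $\|x_n\|^2\le\langle u,x_n\rangle\to0$. Then $w_n\to0$ and $\mu_n\|Mw_n\|\to1$, so $\mu_n\to\infty$.

The degrees of the $p_n$ are unbounded. Otherwise, equivalence of norms in finite dimension would give $p_n(0)\to0$. We may therefore choose $n$ such that $\deg p_n>\deg p_{n-1}$ and $\mu_j>0$ for all $j\ge n$. From then on, step $j$ raises the degree by one and multiplies the leading coefficient by $-(1+\Lambda)\mu_j$. For some $\gamma>0$, we obtain

$$\|x_{j+1}\|\ge\gamma\prod_{i=n}^j(\kappa\mu_i)\longrightarrow\infty,$$

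a contradiction. □

## 6. Examples and Discussion

**Example 1 (an exact inertial threshold).** Let $A=\operatorname{tridiag}(-1,10,-1)$ on $l^2(\mathbb N)$. Its spectrum is $[8,12]$ and is purely absolutely continuous. Take $\ell=1/24$ and $\rho=\beta=1/2$. With $s=\ell t\in[1/3,1/2]$,

$$\theta(t)=1-\frac{s(1-s)}4-\frac{7s}{16(1-s)},\qquad\theta_-=\frac12,\qquad\theta_+=\frac{209}{288}.$$

The first condition of (20) reads $\Lambda\le3-2\sqrt2$. The second then holds, since its left side is less than $0.86+0.125$.

Thus, for $0\le\Lambda\le3-2\sqrt2$, Algorithm 1 needs $\Omega(\log^2(1/\varepsilon))$ steps to reach accuracy $\varepsilon$ from each starting point other than $x^*$. RITT needs $O(\log(1/\varepsilon))$ steps. For $3-2\sqrt2<\Lambda\le0.3$, the uniform estimate (3) is false by Theorem 4(ii).

The lower bound also applies to large matrices. If $u$ is the first coordinate vector and $2n<d$, the first $n$ steps are unchanged when $A$ is replaced by its $d\times d$ section.

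**Example 2 (point spectrum).** Let $A$ have an orthonormal eigenbasis with eigenvalues $t_j=\alpha+j^{-s}$, where $\alpha,s>0$. Such operators arise in Tikhonov regularization. Suppose that the coordinates of $u$ satisfy $|u_j|\ge\exp(-\gamma j)$ for some $\gamma>0$. Every monic $p$ of degree $n$ satisfies

$$1=\sum_{j=1}^{n+1}\frac{p(t_j)}{\prod_{i\le n+1,\ i\ne j}(t_j-t_i)},$$

and the gaps in this formula are at least $s(n+1)^{-s-1}$. Hence $\log^+(1/D_n(A,u))=O(n\log n)$. Under the hypotheses of Theorem 3, (19) and (3) give

$$\varepsilon_n\ge\exp\big(-K_u\sqrt{n\log n}\,\big),\qquad n\ge2.$$

Geometric convergence is lost although the spectrum is countable.

**Remark 3.** These results do not conflict with the experiment in [7]. That problem is posed in $L_2([0,2\pi])$, but all its iterates lie in the span of the starting function, the constant function, and $\sin t$. It therefore tests the algorithms in dimension at most three.

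**Remark 4.** Theorem 4 concerns (3) as an estimate uniform in the starting point, and its starting points vary with $n$, $S$, or $\eta$. We have not shown that a single thick starting point attains the rate $\exp(-\gamma\sqrt n)$ for all $n$; individual runs may be much slower. We also leave open whether a thick run can converge R-linearly when the inertia lies outside the ranges of Theorems 2 and 3, when $x_0\ne x_1$, or when the adaptive rule changes the stepsize.
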